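\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage[american]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{proof}{\noindent{\it Proof.~}}{\hfill$\blacksquare$\medskip}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The Cost of Computing the Cumulative Conditional Expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many values of a bivariate copula are needed, in the worst case, to compute $\E[V\vert U\le u]$ with a small error $\eps$ uniformly on $[u_0,1]$, where $0<u_0\le 1/2$. The Bernstein approximation of Fern\'andez and Gonz\'alez-L\'opez needs at least order $\eps^{-2}$ values. For nodes fixed in advance we show that the exact order is $\log(1/u_0)\,\eps^{-1}\log^2(1/\eps)$. The lower bound holds for every set of nodes, and already for polynomial copulas of unrestricted degree. A deterministic adaptive choice of the nodes saves at most a factor of order $\log\log(1/\eps)$. For adaptive random nodes, with $u_0$ and the failure probability $\delta\in(0,1/4]$ fixed, order $\eps^{-1}(\log\log(1/\eps))^2$ values suffice, and this is optimal up to a factor of order $\log\log\log(1/\eps)$.
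\end{abstract}

\section{Introduction}

Let $(U,V)$ have the copula $C$ as its distribution function. Fern\'andez and Gonz\'alez-L\'opez \cite{FG} propose to compute the {\it cumulative conditional expectation function} $R_C(u)=\E[V\vert U\le u]$ from the values of $C$ on an $m\times m$ grid, by means of the Bernstein copula. When $C$ has Lipschitz first partial derivatives, they bound the error on $[u_0,1)$ by $7M/(12u_0m)$ for a constant $M$. In terms of the number $N=m^2$ of evaluations, this is the rate $N^{-1/2}$.

We ask how far this can be improved by any method that evaluates $C$ at $N$ points. For fixed $u_0$ and nodes chosen in advance, the best worst-case error over all copulas turns out to have the exact order $(\log N)^2/N$ (Theorem \ref{teo:upper} and Corollary \ref{cor:fixed}). Deterministic adaptive methods gain at most a factor of order $\log\log N$. Adaptive randomized methods with a fixed failure probability $\delta\in(0,1/4]$ reach $(\log\log N)^2/N$, and this is optimal up to a factor of order $\log\log\log N$ (Theorems \ref{teo:upper} and \ref{teo:adaptive}). We do not close these last two gaps. In every case the number of evaluations depends on $u_0$ through a factor $\log(1/u_0)$, together with an iterated logarithm in the randomized case. The main contributions are the two lower bounds.

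\section{Cumulative conditional expectation and its cost}\label{sec:cost}

Write $G_C(u)=\int_0^1C(u,v)\,dv=\E[(1-V)\one\{U\le u\}]$. This function is nondecreasing and $1$-Lipschitz, and as in \cite[Theorem 1]{FG},
$$R_C(u)=1-G_C(u)/u,\qquad 0<u\le 1 .$$

\begin{definition}
A method with $N$ evaluations asks for the value of $C$ at no more than $N$ points, called nodes, and returns a function $\hat R$ that depends on the answers in an arbitrary way. It succeeds if $|\hat R(u)-R_C(u)|\le\eps$ for all $u\in[u_0,1]$.
\begin{enumerate}
\item $N^{\rm fix}(\eps,u_0)$ is the least $N$ for which a deterministic method, with nodes not depending on $C$, succeeds for every copula.
\item $N_\delta(\eps,u_0)$ is the least $N$ for which some method succeeds with probability at least $1-\delta$ for every copula. Here the nodes and the output may depend measurably on the previous answers and on a random seed.
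\end{enumerate}
\end{definition}

\noindent A lower bound for $N_0$ applies in particular to all deterministic adaptive methods. Throughout, $0<u_0\le1/2$, $0\le\delta\le1/4$, and
$$K=\lfloor\log_2(1/u_0)\rfloor,\qquad Q=\min\Big\{\frac1\eps,\ \log\frac{K}{\eps\delta}\Big\},\qquad \ell=\log Q,$$
with $Q=1/\eps$ if $\delta=0$. Note that $\log(1/\eps)\le Q\le1/\eps$. The letter $c$ denotes positive absolute constants, and ``small $\eps$'' means that $\eps$ is below an absolute constant. We have not tried to optimize the constants.

\begin{example}
The Bernstein copula is $B_mC(u,v)=\sum_{k,l=0}^mC(\frac km,\frac lm)P_{k,m}(u)P_{l,m}(v)$, where $P_{k,m}(x)=\binom mkx^k(1-x)^{m-k}$. For $C(u,v)=uv+\theta uv(1-u)(1-v)$ we have $R_C(u)=1/2-\theta(1-u)/6$, and $B_m$ replaces $\theta$ by $\theta(1-1/m)^2$. With $\theta=1$ this gives $|R_{B_mC}(1/2)-R_C(1/2)|\ge1/(12m)$. So the approximation of \cite{FG} needs order $\eps^{-2}$ evaluations even for this copula.
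\end{example}

Computing $G_C$ is a problem of parametric integration. The complexity of such problems was studied by Heinrich and Sindambiwe \cite{HS} for balls of $C^r$, and by Heinrich \cite{He} for Sobolev balls. Daun and Heinrich \cite{DH} treated classes with dominating mixed derivatives, in some limit cases up to logarithms. The class of copulas is not among these, since the mixed derivative of a copula is only a measure, constrained by its sign and its marginals. For uniform approximation of the function itself in classes of mixed smoothness, sharp lower bounds have recently been obtained through entropy numbers and widths \cite{BNU,Sharp}.

\begin{Remark}
Widths cannot give our lower bounds. Indeed $|R_C'(u)|\le1/u$ almost everywhere, so $cK/\eps$ values of $G_C$ determine $R_C$ within $\eps$, and these values are linear functionals of $C$. The additional logarithms arise because only point values of $C$ are available.
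\end{Remark}

Both lower bounds use the gluing of copulas \cite{SS}. Take finitely many nonoverlapping intervals $[a,a+h]\subset[0,1]$, each with its own copula $A$. Set $C(a+hx,v)=av+hA(x,v)$ for $0\le x\le1$, and $C(u,v)=uv$ for $u$ outside these intervals. Then $C$ is a copula, and
\begin{equation}\label{eq:glue}
R_C(a+hx)=1-\frac{a/2+h\,G_A(x)}{a+hx}.
\end{equation}

\section{Multilevel approximation}\label{sec:upper}

The upper bounds combine two known ideas. One is the sparse grid or multilevel decomposition \cite{Sm,HS}. The other is Novak's observation \cite{No} that adaptive random nodes integrate a monotone function at the rate $k^{-3/2}$, which we need with an exponential tail.

\begin{lemma}\label{le:mono}
Let $f$ be nondecreasing on $[0,1]$, with $f(0)=0$ and $f(1)=w>0$, and let $k\ge1$ be an integer. The rectangle rule $k^{-1}\sum_{j=1}^kf(j/k)$ approximates $\int_0^1f$ within $w/k$. There is also an adaptive random rule, with at most $3k$ evaluations, whose error exceeds $\tau>0$ with probability at most $2\exp(-2\tau^2k^3/w^2)$.
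\end{lemma}

\begin{proof}
The upper and lower Riemann sums on $k$ equal cells differ by $w/k$, which gives the first claim. For the second, compute $\Delta_j=f(j/k)-f((j-1)/k)$ and cut the $j$th cell into $m_j=\lfloor k\Delta_j/w\rfloor+1$ equal parts. Then $\sum_jm_j\le2k$. Form the Riemann sum with an independent uniform point in each part. The contribution of the $j$th cell is unbiased, and it ranges in an interval of length $\Delta_j/(km_j)\le w/k^2$. Hoeffding's inequality gives the result.
\end{proof}

\begin{theorem}\label{teo:upper}
For small $\eps$,
$$N^{\rm fix}(\eps,u_0)\le c\,\frac{K\log^2(1/\eps)}{\eps}\qquad\mbox{and}\qquad N_\delta(\eps,u_0)\le c\,\frac{K\ell^2}{\eps}.$$
\end{theorem}

\begin{proof}
Let $p\ge1$ be an integer to be chosen, and let $n=2^q$ be the least power of two with $n\ge2(p+14)/\eps$. The intervals $(b/2,b]$ with $b=1,1/2,\dots,2^{-K}$ cover $[u_0,1]$. It therefore suffices to approximate $G_C$ on each $[0,b]$ within $\eps b/2$.

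For each level $i=0,\dots,q$, cut $[0,b]$ into $n2^{-i}$ intervals $[s,t]$ of length $w=b2^i/n$. The function $f=C(t,\cdot)-C(s,\cdot)$ satisfies the hypotheses of Lemma \ref{le:mono}, and its integral is $G_C(t)-G_C(s)$. If $i\le p$, use the rectangle rule with $k=2^i$, whose error is at most $b/n$. If $i>p$, use the random rule with $k=\lceil2^{p+3(i-p)/4}\rceil$. Its error is at most $2^{-(i-p)/8}b/n$, except with probability at most $2\exp(-2^{p+1})$.

Every interval $[0,jb/n]$ is a union of nonoverlapping intervals of this family, with at most one from each level. Approximate $G_C(u)$ by the corresponding sum with $j=\lfloor nu/b\rfloor$. If no exceptional event occurs, the error is at most
$$\frac bn\Big(1+(p+1)+\sum_{d\ge1}2^{-d/8}\Big)\le\frac{(p+14)b}{n}\le\frac{\eps b}2 .$$
Level $i$ uses at most $2n$ values of $C$ if $i\le p$, and at most $12n2^{-(i-p)/4}$ values if $i>p$. The total over all $i$ and $b$ is at most $cKp^2/\eps$.

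Take first $p=\lceil2\log_2(1/\eps)\rceil$. For small $\eps$ we have $q\le p$, so the method is deterministic with fixed nodes. This proves the first bound, and also the second one when $Q=1/\eps$. Otherwise $e^{-Q}=\eps\delta/K$, and we take $p=\lceil\log_2Q\rceil$. There are at most $4nK$ intervals in all, so the failure probability is at most
$$8nKe^{-2Q}\le32(p+14)\,\eps\,\delta^2/K .$$
This is at most $\delta$ for small $\eps$, because $p\le\log_2(1/\eps)+1$.
\end{proof}

\begin{Remark}
With fixed nodes, no comparable accuracy is possible for $C$ itself. Given $N$ nodes and $k=\lfloor\sqrt N\rfloor+1$, some open cell of the $k\times k$ grid contains no node. Take a copula that gives mass $1/k$ to this cell, and spread that mass uniformly over one or the other diagonal of the cell. The two resulting copulas agree at the nodes and differ by $1/(2k)$ at the center of the cell.
\end{Remark}

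\section{Fixed nodes}\label{sec:fixed}

We now show that no placement of the nodes improves the order of the first bound in Theorem \ref{teo:upper}. We build a ridge along a vertical line $x=u$, whose height accumulates over about $\log N$ scales. On each horizontal line we then subtract a correction that makes it vanish at the nodes. The second logarithm comes from (\ref{eq:onegap}) below: on average over $u$, a gap between two neighboring nodes has a bounded cost in total over all scales.

\begin{theorem}\label{teo:pair}
For all sufficiently large $N$ and every set $P\subset[0,1]^2$ of at most $N$ points, there are copulas $A_+$ and $A_-$, with densities at least $1/4$, that agree on $P$ and satisfy
$$G_{A_+}(u)-G_{A_-}(u)\ge10^{-5}\,\frac{\log^2N}{N}\qquad\mbox{for some }u\in[1/4,3/4].$$
\end{theorem}

\begin{proof}
Put $t_0=N^{-3/4}$, $t_1=N^{-1/2}$, $\Lambda=\log(t_1/t_0)=\frac14\log N$, $\lambda=120N/\Lambda$ and $n=\lceil\lambda/\Lambda\rceil$. For large $N$,
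\begin{equation}\label{eq:param}
n\le N,\qquad n\Lambda\le2\lambda,\qquad 1/t_0\le\lambda,\qquad t_1<1/4,\qquad 1+\lambda\sqrt{t_1}\le n/2 .
\end{equation}

{\it Step 1: choice of $u$.} For $1\le r\le n-1$, let $X_r$ consist of $0$, $1$ and the abscissas of the points $(x,y)\in P$ with $|y-r/n|<1/n$. A {\it gap} of $X_r$ is a closed interval between consecutive elements of $X_r$. Gaps belonging to different $r$ are counted separately. Each point of $P$ is used at most twice, so there are at most $2N+n\le3N$ gaps in all.

Given $u$, let $\alpha_g\le\beta_g$ be the distances from $u$ to the two endpoints of the gap $g$, and set
$$Z_u(t)=\sum_g\frac{\one\{\alpha_g<t<\beta_g\}}{\sqrt{t\beta_g}} .$$
The following integral is invariant under translations and dilations of $g$, so it can be computed with $g=[-1,1]$:
\begin{equation}\label{eq:onegap}
\int_{\mathbb R}\int_{\alpha_g}^{\beta_g}\frac{1}{\sqrt{t\beta_g}}\frac{dt}t\,du
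=4\int_0^\infty\Big(\frac1{\sqrt{|u^2-1|}}-\frac1{u+1}\Big)du=2\pi+4\log2<10 .
\end{equation}
Hence we can fix $u\in[1/4,3/4]$ with $\int_0^\infty Z_u(t)\,dt/t\le60N$. Define
$$E=\{t\in[t_0,t_1]:Z_u(t)\le\lambda\},\qquad F(s)=\int_{E\cap(s,\infty)}\frac{dt}t,\qquad\Phi(x)=F(|x-u|).$$
Markov's inequality gives $\Lambda/2\le F(0)\le\Lambda$. By (\ref{eq:param}), $\Phi(0)=\Phi(1)=0$ and $|\Phi'|\le\lambda$.

\medskip
{\it Step 2: the corrections.} For a gap $g$, write $\alpha=\alpha_g$ and $\beta=\beta_g$. Let $\phi_g$ vanish outside $(\alpha,\beta)$, and for $\alpha<s<\beta$ let
$$\phi_g(s)=\frac{\one\{s\in E,\ s\ge\beta/4\}}{s}+\int_{E}\frac{\one\{\alpha<t<\beta/4,\ t<s\}}{2\sqrt s\,(\sqrt\beta-\sqrt t)}\,\frac{dt}t .$$
Since $\int_t^\beta ds/(2\sqrt s)=\sqrt\beta-\sqrt t$, we have $\int\phi_g=F(\alpha)-F(\beta)$. In the first term $1/s\le2/\sqrt{s\beta}$, and in the second $2(\sqrt\beta-\sqrt t)\ge\sqrt\beta$. Therefore, for every $s>0$,
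\begin{equation}\label{eq:sumphi}
\sum_g\phi_g(s)\le2\,\one\{s\in E\}Z_u(s)+\int_{E\cap(0,s)}\sqrt{\frac ts}\;Z_u(t)\,\frac{dt}t\le4\lambda .
\end{equation}
For $x$ in a gap $g$ of $X_r$, set
$$\Psi_r(x)=F(\alpha_g)-\int_0^{|x-u|}\phi_g(s)\,ds .$$
This equals $\Phi(x)$ at both endpoints of $g$. So $\Psi_r$ is a well-defined Lipschitz function that agrees with $\Phi$ on $X_r$. It takes values in $[0,\Lambda]$, is nondecreasing on $[0,u]$ and is nonincreasing on $[u,1]$. Thus $\int_0^1|\Psi_r'|\le2\Lambda$. Put also $\Psi_0=\Psi_n=\Phi$.

Let $D(x,r/n)=\Phi(x)-\Psi_r(x)$ for $0\le r\le n$, and extend $D$ linearly in $y$ between these lines. Then $D$ vanishes on the boundary of the square, and it vanishes on $P$ by the definition of $X_r$. Moreover $D(x,y)=\int_0^x\int_0^yd$, where $d(x,y)=n(\Psi_{r-1}'(x)-\Psi_r'(x))$ for $(r-1)/n<y<r/n$. By (\ref{eq:param}) and (\ref{eq:sumphi}), almost everywhere,
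\begin{equation}\label{eq:marg}
\int_0^1|d|\,dy\le2|\Phi'|+2\sum_{r=1}^{n-1}|\Psi_r'|\le10\lambda,\qquad\int_0^1|d|\,dx\le4n\Lambda\le10\lambda .
\end{equation}

{\it Step 3: the height at $u$.} Let $\rho_r$ be the distance from $u$ to $X_r$. Then
$$D(u,r/n)=F(0)-F(\rho_r)=\int_E\one\{t\le\rho_r\}\frac{dt}t .$$
Let $t\in E$ differ from the finitely many numbers $\alpha_g$ and $\beta_g$. If $\rho_r<t$, then $X_r$ has a point at distance less than $t$ from $u$, while its point $0$ is at distance more than $t$. So it has a gap with $\alpha_g<t<\beta_g\le1$, and this gap contributes at least $t^{-1/2}$ to $Z_u(t)\le\lambda$. Hence $\rho_r<t$ for at most $\lambda\sqrt{t_1}$ indices $r$. By (\ref{eq:param}), $t\le\rho_r$ for at least $n/2$ indices, and so
$$\int_0^1D(u,y)\,dy=\frac1n\sum_{r=1}^{n-1}D(u,r/n)\ge\frac{F(0)}2\ge\frac\Lambda4 .$$

{\it Step 4: the copulas.} Both marginals of $d$ vanish, so its positive and negative parts $d^+$ and $d^-$ have the same marginals. By (\ref{eq:marg}), the functions
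$$f_1(x)=1-\frac1{10\lambda}\int_0^1d^\pm(x,y)\,dy,\qquad f_2(y)=1-\frac1{10\lambda}\int_0^1d^\pm(x,y)\,dx$$
take values in $[1/2,1]$. They have a common integral $\gamma\le1$. Thus
$$\frac{d^\pm(x,y)}{10\lambda}+\frac{f_1(x)f_2(y)}{\gamma}$$
are copula densities bounded below by $1/4$. Their copulas satisfy $A_+-A_-=D/(10\lambda)$. So they agree on $P$, and $G_{A_+}(u)-G_{A_-}(u)\ge\Lambda/(40\lambda)=\log^2N/(76800N)$.
\end{proof}

\begin{corollary}\label{cor:fixed}
For small $\eps$, $N^{\rm fix}(\eps,u_0)$ lies between two absolute constant multiples of $K\eps^{-1}\log^2(1/\eps)$. The lower bound remains true if the method is only required to succeed for all polynomial copulas.
\end{corollary}

\begin{proof}
The upper bound is in Theorem \ref{teo:upper}. Let $N'=\lfloor10^{-6}\eps^{-1}\log^2(1/\eps)\rfloor$. For small $\eps$ we have $N'\ge1/\eps$, and so $10^{-5}\log^2N'/N'\ge10\eps$. Given at most $KN'$ nodes, one of the strips $(a,2a)\times[0,1]$, $a=2^{-1},\dots,2^{-K}$, contains at most $N'$ of them. Apply Theorem \ref{teo:pair} to these nodes, rescaled to the unit square, and glue $A_\pm$ on $[a,2a]$. The resulting copulas $C_\pm$ agree at all nodes. By (\ref{eq:glue}), $|R_{C_+}-R_{C_-}|\ge5\eps$ at some point of $[u_0,1]$. The method therefore fails for one of them.

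It remains to pass to polynomials. The densities of $C_\pm$ are at least $1/4$. The same holds for $B_mC_\pm$, because $B_m$ is linear, maps copulas to copulas and fixes $uv$. For each node $p$ in the open square, fix a polynomial $q_p$ that equals $1$ at $p$ and vanishes at the other nodes and on the boundary. Let $T_m=\sum_p(B_mC_+-B_mC_-)(p)\,q_p$. Since $B_mC_\pm\to C_\pm$ uniformly, $T_m$ and its mixed derivative tend to zero uniformly. For large $m$, then, $B_mC_+-T_m$ and $B_mC_-$ are polynomial copulas that agree at all nodes, and their cumulative conditional expectations differ by more than $2\eps$ at the same point.
\end{proof}

\begin{Remark}
Polynomial copulas satisfy all the smoothness hypotheses of \cite{FG}. So these hypotheses do not lower the worst-case cost of fixed nodes unless their constants are bounded in advance. If $u_0$ and the Lipschitz constant of the first derivatives are fixed, bilinear interpolation on the $m\times m$ grid has error $O(m^{-2})$, and $O(1/\eps)$ evaluations suffice.
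\end{Remark}

\section{Adaptive and random nodes}\label{sec:adaptive}

The values of $A_\pm$ at the nodes depend on the whole set $P$, so Theorem \ref{teo:pair} gives no bound for adaptive methods. For these we use a finite family of checkerboard copulas. The underlying permutations are the two-dimensional binary nets, whose description by signs is known; see Bilyk and Feldheim \cite{BF}.

Let $L$ be a positive multiple of $3$ and $n=2^L$. For $0\le j\le L$, let $\mathcal D_j$ be the partition of $\{1,\dots,n\}$ into consecutive blocks of length $2^j$.

\begin{definition}
A configuration $z$ consists of signs $z_{\omega,I}=\pm1$, indexed by a level $j\in\{1,\dots,L\}$, a binary word $\omega$ of length $j-1$ and a block $I\in\mathcal D_j$. There are $n/2$ signs at each level.

The configuration assigns to every word of length $j$ a set with exactly one element in each block of $\mathcal D_j$, as follows. The empty word receives $\{1,\dots,n\}$. If $\omega$ has length $j-1$ and receives $H_\omega$, then $H_\omega\cap I$ is a pair for each $I\in\mathcal D_j$. If $z_{\omega,I}=1$, its smaller element goes to $H_{\omega0}$ and its larger element to $H_{\omega1}$. If $z_{\omega,I}=-1$, they go the other way.

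Each $i$ belongs to $H_\omega$ for exactly one word $\omega$ of length $L$, and we let $\pi(i)-1$ be the number with binary digits $\omega$. The copula $A_z$ has density $n$ on the squares $(\frac{i-1}n,\frac in]\times(\frac{\pi(i)-1}n,\frac{\pi(i)}n]$, $1\le i\le n$.
\end{definition}

\noindent A {\it branch} is the set of all prefixes of a word of length $L-1$, including the empty word and the word itself. We call a set of configurations {\it branchwise} if it is defined by conditions each of which involves only the signs $z_{\omega,I}$ with $\omega$ in one branch.

\begin{lemma}\label{le:answers}
For integers $0\le x,y\le n$, the number $A_z(x/n,y/n)$ depends only on the signs along one branch, and it takes at most $L+1$ values as $z$ varies.
\end{lemma}

\begin{proof}
For $y=n$ it is constant. If $y<n$ has binary digits $y_1\dots y_L$, then
$$nA_z(x/n,y/n)=\sum_{j:\,y_j=1}\big|H_{y_1\dots y_{j-1}0}\cap[1,x]\big| .$$
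The $j$th term is determined by the signs at the prefixes of $y_1\dots y_{j-1}$, and it equals $\lfloor x2^{-j}\rfloor$ or $\lfloor x2^{-j}\rfloor+1$.
\end{proof}

The next result shows that a large branchwise set cannot determine $G_{A_z}$ accurately. Its proof starts from Marton's sequential coupling \cite{Ma}. We drive all branches with the same random numbers. This respects every defining condition of the set, and it makes the contributions of different branches add up instead of cancel.

\begin{theorem}\label{teo:branch}
Let $\kappa=200^{-2}$, and let $S$ be a branchwise set with $|S|\ge e^{-\kappa nL}\,2^{nL/2}$. For every real function $\hat G$ there are $z\in S$ and $x\in\{1,\dots,n\}$ such that
$$|G_{A_z}(x/n)-\hat G(x/n)|>\frac L{200\,n}.$$
\end{theorem}

\begin{proof}
{\it Step 1: a coupling.} Order the signs by level, then by word, then by block. For a uniform element of $S$, let $p_{\omega,I}$ be the conditional probability of $z_{\omega,I}=1$ given all earlier signs.

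Fix the signs of the levels below $j$. Since $S$ is branchwise, the set of their completions in $S$ is a Cartesian product over the words $\omega$ of length $j-1$. The factor for $\omega$ concerns the signs at $\omega$ and its extensions, and it depends only on the fixed signs at the proper prefixes of $\omega$. Hence $p_{\omega,I}$ is a function only of the earlier signs at $\omega$ and its prefixes.

By the chain rule for entropy and Pinsker's inequality,
$$2\sum_{\omega,I}\E\big(p_{\omega,I}-\tfrac12\big)^2\le\log\frac{2^{nL/2}}{|S|}\le\kappa nL .$$
So the average of $\E|p_{\omega,I}-\frac12|$ over the $nL/2$ signs is at most $\sqrt\kappa=1/200$.

Now take independent uniform variables $\xi_I$ on $[0,1]$, one for each block $I\in\mathcal D_1\cup\dots\cup\mathcal D_L$. Generate a new random configuration $z$ in the above order, setting $z_{\omega,I}=1$ exactly when $\xi_I\le p_{\omega,I}$, with $p_{\omega,I}$ evaluated at the signs already generated. Along a single branch each $\xi_I$ is used once. Thus the signs along each branch have the same law as for a uniform element of $S$. It follows that $z$ is well defined and belongs to $S$ almost surely. Its signs at level $j$ depend only on the $\xi_I$ of levels at most $j$.

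Let $s_I=1$ if $\xi_I\le1/2$, and $s_I=-1$ otherwise. Then $\mathbb P(z_{\omega,I}\ne s_I)=\E|p_{\omega,I}-\frac12|$. For $I\in\mathcal D_j$, let $\eta_I$ be the proportion of the $2^{j-1}$ words $\omega$ with $z_{\omega,I}\ne s_I$. Let $\bar\eta_j$ be the average of $\E\eta_I$ over $\mathcal D_j$. We have shown that
\begin{equation}\label{eq:eta}
\sum_{j=1}^L\bar\eta_j\le\frac L{200}.
\end{equation}

{\it Step 2: an expansion of $G_{A_z}$.} Let $\sigma_j(i)=1$ if the $j$th of the $L$ binary digits of $\pi(i)-1$ is $0$, and $\sigma_j(i)=-1$ otherwise. Then $1-(\pi(i)-\frac12)/n=\frac12+\sum_j2^{-j-1}\sigma_j(i)$. Summing over $i\le x$ gives
$$nG_{A_z}(x/n)=\frac x2+\sum_{j=1}^Lg_j(x),\qquad g_j(x)=2^{-j-1}\sum_{i\le x}\sigma_j(i).$$
The function $g_j$ depends only on the signs of levels at most $j$.

Let $x\in I\in\mathcal D_j$. The two elements of any pair at level $j$ have opposite values of $\sigma_j$. So the only pairs that contribute to $\sum_{i\le x}\sigma_j(i)$ are the pairs $H_\omega\cap I$ with exactly one element in $[1,x]$, and each of them contributes $z_{\omega,I}$. The pairs match the left half of $I$ with its right half, so the number of contributing pairs is ${\rm dist}(x,2^j\mathbb Z)$. With $\tau_j(x)=2^{-j-1}{\rm dist}(x,2^j\mathbb Z)$ we obtain
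\begin{equation}\label{eq:g}
|g_j(x)-s_I\tau_j(x)|\le\eta_I/2 .
\end{equation}
For $j\ge2$, we have $\tau_j\ge1/8$ on the two middle quarters of $I$.

\medskip
{\it Step 3: choice of $x$.} Put $Y_j(x)=x/2-n\hat G(x/n)+\sum_{i\le j}g_i(x)$. We must show that $\max_x|Y_L(x)|>L/200$ with positive probability. We may assume $\sum_xY_0(x)\ge0$; otherwise replace $Y_j$, $g_j$ and $s_I$ by their negatives in what follows.

Select a point $x_I$ in every block, recursively. For $I\in\mathcal D_0$ it is the only element. Let $I\in\mathcal D_j$ have halves $I'$ and $I''$. If $3$ does not divide $j$, choose between $x_{I'}$ and $x_{I''}$ with an independent fair coin. If $3$ divides $j$, choose the one with the larger value of $Y_{j-1}$, taking $x_{I'}$ in case of a tie. In both cases $x_I$ is a function of the coins and of the variables $\xi$ of levels below $j$. So it is independent of $s_I$, and (\ref{eq:g}) gives $\E g_j(x_I)\ge-\E\eta_I/2$.

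Let $\mu_j$ be the average of $\E Y_j(x_I)$ over $\mathcal D_j$. Then $\mu_0\ge0$, and
$$\mu_j\ge\mu_{j-1}-\bar\eta_j/2\qquad\mbox{if $3$ does not divide $j$}.$$
Suppose now that $3$ divides $j$. By (\ref{eq:g}), the difference $Y_{j-1}(x_{I'})-Y_{j-1}(x_{I''})$ is within $(\eta_{I'}+\eta_{I''})/2$ of $W+s_{I'}\tau_{j-1}(x_{I'})$, where
$$W=Y_{j-2}(x_{I'})-Y_{j-2}(x_{I''})-s_{I''}\tau_{j-1}(x_{I''}).$$
The fair sign $s_{I'}$ is independent of $(W,x_{I'})$. The coins of levels $j-1$ and $j-2$ place $x_{I'}$ in a uniformly distributed quarter of $I'$. Therefore
$$\E|W+s_{I'}\tau_{j-1}(x_{I'})|\ge\E\tau_{j-1}(x_{I'})\ge1/16 .$$
Using $\max\{a,b\}=(a+b)/2+|a-b|/2$, we get
$$\mu_j\ge\mu_{j-1}+\frac1{32}-\frac{\bar\eta_{j-1}}2-\frac{\bar\eta_j}2\qquad\mbox{if $3$ divides $j$}.$$
Adding these inequalities and using (\ref{eq:eta}) gives $\mu_L\ge L/96-L/200>L/200$. Since $\mu_L\le\E\max_xY_L(x)$, the proof is complete.
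\end{proof}

Theorem \ref{teo:branch} provides only one bad configuration, which a randomized method could afford to miss. But the error is measured uniformly in $u$. If we glue many small independent copies, one of them is likely to be bad. The admissible size of the copies produces the iterated logarithm.

\begin{theorem}\label{teo:adaptive}
For small $\eps$, all $0<u_0\le1/2$ and all $0\le\delta\le1/4$,
$$N_\delta(\eps,u_0)\ge c\,\frac{K\ell^2}{\eps\log\ell}.$$
\end{theorem}

\begin{proof}
Let $L$ be the largest multiple of $3$ with $n=2^L\le\sqrt Q$. Since $Q\ge\log(1/\eps)$, for small $\eps$ the number $L$ is large and comparable to $\ell$. Put $k=\lfloor L/(400n\eps)\rfloor$ and $T=Kk$. As $n\le\eps^{-1/2}$, for small $\eps$ we have
$$k\ge\eps^{-1/2}\qquad\mbox{and}\qquad k\ge\frac L{800\,n\eps}.$$
Cut each interval $[a,2a]$, $a=2^{-1},\dots,2^{-K}$, into $k$ equal parts. On these $T$ parts glue the copulas $A_{z^1},\dots,A_{z^T}$, where $z^1,\dots,z^T$ are independent uniform configurations. Through (\ref{eq:glue}), an output $\hat R$ defines an approximation $\hat G_t$ of each $G_{A_{z^t}}$. If the method succeeds, all of these have error at most $2k\eps\le L/(200n)$.

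Consider a method with
\begin{equation}\label{eq:budget}
N\le\frac{\kappa nLT}{16\log(L+1)}
\end{equation}
evaluations. Following Bakhvalov's averaging argument \cite{Ba}, we fix its seed and bound its failure probability over the random copula. An evaluation with $u\le2^{-K}$ gives no information. Each $A_z$ is bilinear on the cells of the $n\times n$ grid, so any other evaluation can be replaced by four evaluations of one $A_{z^t}$ at grid points. By Lemma \ref{le:answers} there are then at most $(L+1)^{4N}\le e^{\kappa nLT/4}$ possible sequences of answers. Each sequence determines the nodes and the output, and the tuples $(z^1,\dots,z^T)$ that produce it form a product $S_1\times\dots\times S_T$ of branchwise sets.

The sequences of probability less than $e^{-\kappa nLT/2}$ have total probability at most $e^{-\kappa nLT/4}\le1/4$. For any other sequence, at least $T/2$ of the sets $S_t$ satisfy $|S_t|\ge e^{-\kappa nL}2^{nL/2}$. By Theorem \ref{teo:branch}, each of these contains a configuration that makes the method fail. Given the answers, the $z^t$ are independent and uniform on the $S_t$, and $|S_t|\le2^{nL/2}$. So the failure probability is at least
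\begin{equation}\label{eq:fail}
\frac34\Big(1-\exp\big(-\tfrac12T\,2^{-nL/2}\big)\Big).
\end{equation}
This exceeds $\delta$ if $\delta=0$. If $\delta>0$, then for small $\eps$,
$$\frac T\delta\ge\Big(\frac K{\eps\delta}\Big)^{1/2}\ge e^{Q/2}\ge8\,e^{\sqrt Q\,(\log Q)/4}\ge8\cdot2^{nL/2}.$$
Hence (\ref{eq:fail}) is at least $\frac34(1-e^{-4\delta})\ge\frac32\delta>\delta$.

Averaging over the seed, we find a copula in our finite family for which the method fails with probability greater than $\delta$. Thus $N_\delta(\eps,u_0)$ exceeds the right side of (\ref{eq:budget}), which is at least $\kappa KL^2/(12800\,\eps\log(L+1))$.
\end{proof}

\noindent We have $\ell=\log(1/\eps)$ if $\delta=0$, and $\ell\sim\log\log(1/\eps)$ if $u_0$ and $\delta>0$ are fixed. Theorems \ref{teo:upper} and \ref{teo:adaptive} therefore give the following.

\begin{corollary}
There are absolute constants $c_1,c_2>0$ with the following properties.
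\begin{enumerate}
\item For small $\eps$, every deterministic adaptive method that succeeds for all copulas needs, in the worst case, at least
$$c_1\,\frac{K\log^2(1/\eps)}{\eps\,\log\log(1/\eps)}$$
evaluations.
\item For $0<\delta\le1/4$, and $\eps$ below a threshold depending on $u_0$ and $\delta$,
$$c_1\,\frac{K(\log\log(1/\eps))^2}{\eps\,\log\log\log(1/\eps)}\le N_\delta(\eps,u_0)\le c_2\,\frac{K(\log\log(1/\eps))^2}{\eps}.$$
\end{enumerate}
\end{corollary}

\begin{Remark}
For fixed $u_0$ and $\delta\in(0,1/4]$, randomization thus lowers the cost by an unbounded factor, and still no method succeeds for all copulas with $O(1/\eps)$ evaluations. The factor $\log\ell$ in Theorem \ref{teo:adaptive} comes from the $L+1$ possible answers in Lemma \ref{le:answers}. We do not know whether it can be removed.
\end{Remark}

\begin{thebibliography}{99}

\bibitem{Ba} N. S. Bakhvalov, On the approximate calculation of multiple integrals, {\it J. Complexity} 31 (2015), 502--516. Russian original, 1959.

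\bibitem{BF} D. Bilyk and N. Feldheim, The two-dimensional small ball inequality and binary nets, {\it J. Fourier Anal. Appl.} 23 (2017), 817--833.

\bibitem{BNU} D. Bilyk, S. Neumayer and T. Ullrich, The small ball problem for the Brownian sheet: sharp bounds via entropy numbers in $L_\infty$, arXiv:2611.09495 (2026).

\bibitem{DH} T. Daun and S. Heinrich, Complexity of parametric integration in various smoothness classes, {\it J. Complexity} 30 (2014), 750--766.

\bibitem{FG} M. Fern\'andez and V. A. Gonz\'alez-L\'opez, Cumulative conditional expectation index, arXiv:1503.04499 (2015).

\bibitem{He} S. Heinrich, Randomized complexity of parametric integration and the role of adaption II. Sobolev spaces, {\it J. Complexity} 82 (2024), 101823.

\bibitem{HS} S. Heinrich and E. Sindambiwe, Monte Carlo complexity of parametric integration, {\it J. Complexity} 15 (1999), 317--341.

\bibitem{Ma} K. Marton, A simple proof of the blowing-up lemma, {\it IEEE Trans. Inform. Theory} 32 (1986), 445--446.

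\bibitem{No} E. Novak, Quadrature formulas for monotone functions, {\it Proc. Amer. Math. Soc.} 115 (1992), 59--68.

\bibitem{SS} K. F. Siburg and P. A. Stoimenov, Gluing copulas, {\it Comm. Statist. Theory Methods} 37 (2008), 3124--3134.

\bibitem{Sm} S. A. Smolyak, Quadrature and interpolation formulas for tensor products of certain classes of functions, {\it Dokl. Akad. Nauk SSSR} 148 (1963), 1042--1045.

\bibitem{Sharp} {\it Smolyak is sharp in the uniform norm: Gelfand widths and best hyperbolic cross approximation of mixed H\"older--Zygmund spaces}, preprint, arXiv:2612.39499 (2026).

\end{thebibliography}

\end{document}
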